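\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theo}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{rmk}{Remark}
\newcommand{\mx}[1]{\Vert #1\Vert_{\rm mx}}
\newcommand{\op}[1]{\Vert #1\Vert_{\rm op}}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\ind}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}

\title{1-bit Matrix Completion: The Price of the Logistic Loss\\ when the Bayes Classifier has Low Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cottet and Alquier analysed 1-bit matrix completion assuming only a margin condition and a Bayes classifier of low rank. With the hinge loss, the excess risk then decays polynomially in the number $D$ of observations per row. We ask what the logistic loss achieves under the same assumptions.

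We first show that the logistic posterior and its variational approximation can be inconsistent. One distribution on $m\times m$ matrices, with a Bayes classifier of rank two, defeats every number of factors up to $m^{1/4}$. We then find the exact worst-case rate of the max-norm constrained likelihood estimator with the best possible radius. It is $1/\log^* D$, where $\log^*$ is the iterated logarithm. If the fitted entries are also bounded by a constant, it is $1/\log\log D$. A polynomial rate holds precisely when this bound does not exceed the log-odds of the margin.
\end{abstract}

\section{Introduction}

In 1-bit matrix completion, one predicts the signs of an $m\times m$ matrix from $n$ noisy entries. Most of the theory assumes a logistic model whose matrix of log-odds has low rank or small norm \cite{Davenport14,Cai2013,Klopp2015}. Cottet and Alquier \cite{CA} dropped the model and placed the rank assumption on the Bayes classifier $M^B$, a matrix of signs. Under a margin assumption, and for any sampling distribution, they bounded the misclassification risk of a variational method based on the hinge loss by a multiple of the Bayes risk plus a term of order
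\[
\frac{\rank(M^B)\,m\log n}{n}.
\]
Similar bounds on the excess risk were later obtained, under further assumptions, in \cite{ACL,Mai24}.

The paper \cite{CA} also develops a logistic version of the method, without a risk bound. It remarks in passing that the rate might deteriorate, but expects comparable performance. The known classification bounds for the logistic loss \cite{ACL,Mai23} do not settle the matter. They need a simple matrix of log-odds, whereas here only its signs are simple. Misspecification is left open in \cite{Mai23}. We therefore ask: \emph{what is the rate of the logistic loss when only the Bayes classifier has low rank?}

Put $D=n/m$. Let $h$ be the margin, $a_h=\log\frac{1+h}{1-h}$ its log-odds, and $\alpha$ the bound imposed on the fitted entries. For any fixed $h\in(0,1)$ and any fixed rank $r\ge2$, the answer is as follows.
\begin{center}
\begin{tabular}{llc}
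Loss & Method & Worst-case excess risk\\ \hline
hinge & max-norm ball & $O(D^{-1/2})$\\
logistic & max-norm ball, $\alpha\le a_h$ & $O(D^{-1/2})$\\
logistic & best max-norm ball, $a_h<\alpha<\infty$ & $\Theta(1/\log\log D)$\\
logistic & best max-norm ball, $\alpha=\infty$ & $\Theta(1/\log^* D)$\\
logistic & posterior with $K\le m^{1/4}$ factors & does not tend to $0$
\end{tabular}
\end{center}
The first two lines follow from standard arguments and serve as a benchmark. To our knowledge the last three are new.

Convex surrogates are known to fail over fixed linear classes \cite{LongServedio,BenDavid}. In our setting the class contains the $\pm1$-valued Bayes classifier, so the hinge loss succeeds, and the size of the class may be tuned on the data. The closest argument is due to B{\l}asiok et al.\ \cite{Blasiok}. They show that loss minimization over nested classes is multicalibrated except at a few unlucky sizes, because a post-processing that lowers the loss cannot be available too often. They also give a matching lower bound for juntas. Our upper bounds use this energy increment argument. To reach $1/\log\log D$ we combine it with a linearization modelled on Bony's paralinearization \cite{Bony}. Our lower bounds build residuals that are almost orthogonal to all matrices of small norm, as in the generalized discrepancy method of communication complexity \cite{Sherstov,ShiZhu}. Using one obstruction per scale is an idea from Gowers's bound for the regularity lemma \cite{Gowers}.

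Section~\ref{sec:notations} defines the setting and the estimators. Section~\ref{sec:posterior} treats the posterior and Section~\ref{sec:maxnorm} the max-norm estimator. After a discussion in Section~\ref{sec:discussion}, all proofs are gathered in Section~\ref{sec:proofs}.

\section{Notations}
\label{sec:notations}

Let $[m]=\{1,\dots,m\}$. Scalar functions act on matrices entrywise, a scalar also denotes a constant matrix, and $\circ$ is the entrywise product. We write $\Av(A)$ for the mean of the entries of $A$, $\Vert A\Vert_\infty$ for their largest modulus, and $\op A$ for the operator norm. The max-norm \cite{Srebro04} is
\[
\mx M=\min\Bigl\{\max_i\Vert u_i\Vert_2\,\max_j\Vert v_j\Vert_2:\ M_{ij}=\langle u_i,v_j\rangle\Bigr\}.
\]
It does not increase on passing to a submatrix or on duplicating rows and columns. For a block-diagonal matrix it is the largest max-norm of a block. We also use
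\begin{equation}\label{eq:facts}
\Vert M\Vert_\infty\le\mx M\le\sqrt{\rank(M)}\,\Vert M\Vert_\infty,\qquad \mx{A\circ M}\le\mx A\mx M .
\end{equation}
The rank bound is from \cite{LMSS}, and the product bound follows by tensoring the factors. For $q\times q$ matrices, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:dual}
|\Av(A\circ M)|\le q^{-1}\op A\,\mx M .
\end{equation}
Finally, $\log^*D$ is the number of applications of $\log_2$ that bring $D$ down to at most $1$.

\subsection{The classification problem}

The observations $(X_l,Y_l)_{l\in[n]}$ are i.i.d.\ from a distribution $\bP$ on $[m]^2\times\{-1,1\}$, and $\eta(x)=\E[Y|X=x]$. With the convention $\operatorname{sign}(0)=1$, the risk and the excess risk are
\[
R(M)=\bP(Y\ne\operatorname{sign}M_X),\qquad \Ex(M)=R(M)-\inf R .
\]
\begin{definition}
For $r\ge1$ and $h\in(0,1)$, the class $\mathcal P(r,h)$ consists of the distributions for which some $M^B\in\{-1,1\}^{m\times m}$ of rank at most $r$ satisfies $M^B_X\,\eta(X)\ge h$ almost surely.
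\end{definition}
Such distributions satisfy the margin assumption of \cite{CA} with constant $1/h$. The law of $X$ is arbitrary. The logistic and hinge risks are
\[
R^\ell(M)=\E\log(1+e^{-YM_X}),\qquad R^{\rm hinge}(M)=\E(1-YM_X)_+ ,
\]
and their empirical versions are $r_n^\ell$ and $r_n^{\rm hinge}$.

\subsection{The logistic posterior and its variational approximation}

The prior $\pi$ of \cite{CA} writes $M=UV^\top$, where $U$ and $V$ have $K$ columns. The entries of the $k$-th columns are centered Gaussians with a common variance, which follows a Gamma or inverse-Gamma law. We only use that $\pi$ has a positive continuous density. The pseudo-posterior is
\[
\widehat\rho_\lambda\propto\exp(-\lambda r_n^\ell)\,\pi ,
\]
and $\lambda=n$ gives the Bayesian posterior.

The bound of \cite{JJ} provides quadratic functions $J_\xi(u)\ge\log(1+e^{-u})$, with equality at $u=\pm\xi$. The variational approximation $\widetilde\rho$ of \cite{CA} minimizes
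\begin{equation}\label{eq:VB}
\int\sum_{l=1}^nJ_{\xi_l}(Y_lM_{X_l})\,d\rho+\mathcal K(\rho,\pi),
\end{equation}
where $\mathcal K$ is the Kullback divergence. The minimum is over $\xi\in\mathbb R^n$ and over the distributions $\rho$ that make the rows of $U$, the rows of $V$ and the variances independent. We allow an optimization error $o(n)$.

\subsection{The max-norm estimator}

Fix $\alpha\in(0,\infty]$. For a radius $\gamma>0$, the estimator of Cai and Zhou \cite{Cai2013} is any
\[
\widehat M_\gamma\in\arg\min_{M\in\mathcal C_\gamma}r_n^\ell(M),\qquad
\mathcal C_\gamma=\{M:\mx M\le\gamma,\ \Vert M\Vert_\infty\le\alpha\}.
\]
The value $\alpha=\infty$ removes the second constraint.

\section{Analysis of the logistic posterior}
\label{sec:posterior}

The first result says that a good low-rank logistic fit can be forced to classify badly.

\begin{theo}\label{th:rank}
For every $h\in(0,1)$ there are $c>0$ and $m_0$ with the following property. For each $m\ge m_0$ there is $\bP\in\mathcal P(2,h)$ such that, for all $1\le K\le m^{1/4}$ and all $M$ of rank at most $K$,
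\[
R^\ell(M)\le\inf_{\rank(M')\le K}R^\ell(M')+c\quad\Longrightarrow\quad\Ex(M)\ge c .
\]
\end{theo}

\begin{corollary}\label{co:posterior}
Fix $m$ and $\bP$ as in Theorem~\ref{th:rank}, and let $\lambda_n\to\infty$. For every $K\le m^{1/4}$, almost surely,
\[
\liminf_{n\to\infty}\int\Ex\,d\widehat\rho_{\lambda_n}\ge c,\qquad
\liminf_{n\to\infty}\int\Ex\,d\widetilde\rho\ge c,\qquad
\liminf_{n\to\infty}\Ex\bigl(\E_{\widetilde\rho}[U]\,\E_{\widetilde\rho}[V]^\top\bigr)\ge c .
\]
With the hinge loss in place of the logistic loss, $\int\Ex\,d\widehat\rho_{\lambda_n}\to0$ for every $K\ge2$.
\end{corollary}

The constant $c$ depends on neither $m$ nor $K$, and the distribution does not depend on $K$. Choosing $K\le m^{1/4}$ by cross-validation therefore does not help. The probability of a wrong label is at most $(1-h)/2$ at every entry, which may be as small as one wishes.

\section{Analysis of the max-norm estimator}
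\label{sec:maxnorm}

\subsection{Upper Bounds}
\label{sec:upper}

We begin with the benchmark.

\begin{proposition}\label{prop:easy}
Let $\bP\in\mathcal P(r,h)$. Any minimizer $\widehat M$ of $r_n^{\rm hinge}$ over $\{\mx M\le\sqrt r\}$ satisfies $\E\,\Ex(\widehat M)\le32\sqrt{r/D}$. If $\alpha\le a_h$, then $\E\,\Ex(\widehat M_{\alpha\sqrt r})\le C_{h,\alpha}\sqrt{r/D}$.
\end{proposition}

For the rest of this section $\alpha>a_h$, and we put
\[
\omega(D)=\begin{cases}\log\log D&\text{if }\alpha<\infty,\\ \log^*D&\text{if }\alpha=\infty.\end{cases}
\]

\begin{theo}\label{th:upper}
Let $\mathcal G$ be the set of powers of two in $[1,D^{1/4}]$. There are $C$ and $D_0$, depending only on $(r,h,\alpha)$, such that for $D\ge D_0$ and every $\bP\in\mathcal P(r,h)$,
\[
\E\min_{\gamma\in\mathcal G}\Ex(\widehat M_\gamma)\le\frac{C}{\omega(D)} .
\]
The same bound holds when $\gamma\in\mathcal G$ is chosen to minimize the number of misclassifications on a second sample of size $n$.
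\end{theo}

\subsection{Lower Bounds}
\label{sec:lower}

No choice of the radius improves on these rates, for sample sizes up to $n=m^2$.

\begin{theo}\label{th:lower}
There are $c>0$ and $D_0$, depending only on $(h,\alpha)$, such that the following hold whenever $D_0\le D\le m$.
\begin{enumerate}
\item There is $\bP\in\mathcal P(2,h)$ such that, with probability at least $3/4$, every minimizer $\widehat M_\gamma$ at every radius $\gamma>0$ satisfies $\Ex(\widehat M_\gamma)\ge c/\omega(D)$.
\item For every deterministic $\gamma>0$ there is $\bP\in\mathcal P(2,h)$ such that $\Ex(\widehat M_\gamma)\ge c$ with probability at least $3/4$.
\end{enumerate}
\end{theo}

Theorems~\ref{th:upper} and~\ref{th:lower} together give the exact rate.

\begin{corollary}
For $r\ge2$ and $D_0\le D\le m$, up to constants depending only on $(r,h,\alpha)$,
\[
\sup_{\bP\in\mathcal P(r,h)}\E\inf_{\gamma>0}\Ex(\widehat M_\gamma)\asymp\frac1{\omega(D)} .
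\]
\end{corollary}

For large matrices, an excess risk $\epsilon$ thus requires $\exp\exp(\Theta(1/\epsilon))$ observations per row if $a_h<\alpha<\infty$. It requires a tower of twos of height $\Theta(1/\epsilon)$ if $\alpha=\infty$. The hinge loss needs $O(1/\epsilon^2)$.

\begin{rmk}
Rank two cannot be lowered in the first part of Theorem~\ref{th:lower}. If $r=1$, the radius $\gamma=a_h$ forces $\Vert M\Vert_\infty\le a_h$, and Proposition~\ref{prop:easy} applies. This part also covers penalized estimators: a nonzero minimizer of $r_n^\ell$ plus a nondecreasing function of $\mx M$ is one of the $\widehat M_\gamma$.
\end{rmk}

\section{Discussion}
\label{sec:discussion}

The hinge risk is minimized by $M^B$ whatever the noise levels are. The logistic loss also tries to fit these levels, and it may give up signs to do so. If $|\eta|$ is constant, the log-odds are proportional to $M^B$ and there is no conflict. This is the case in all the ``type A'' simulations of \cite{CA}, so they could not reveal the effect. The bound $\alpha\le a_h$ restores a polynomial rate because it prevents the estimator from fitting the noise levels at all.

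Our statements are worst-case, and the constants in the lower bounds are small. The constructions use non-uniform sampling, which both \cite{CA} and \cite{Cai2013} allow. We have not determined the exact rates under uniform sampling or for the nuclear norm, and we do not claim that the exponent $1/4$ in Theorem~\ref{th:rank} is optimal.

\section{Proofs}
\label{sec:proofs}

The letters $c$ and $C$ denote positive constants that depend only on $(r,h,\alpha)$ and may change from line to line.

\subsection{Preliminary results}

Let $s(t)=\tanh(t/2)$, so that $s(a_h)=h$. Predicting $y$ at an entry whose label has mean $\eta$ costs on average
\[
\ell_\eta(y)=\log(2\cosh(y/2))-\eta y/2,\qquad\text{with}\quad\ell_\eta'(y)=\tfrac12(s(y)-\eta).
\]
This function is strictly convex and $1$-Lipschitz in $y$, and affine in $\eta$. For $\eta\ge h$ it decreases on $(-\infty,a_h]$, at least as fast as $\ell_h$. It exceeds its tangent at $t$ by $\frac12\int_t^y(s(u)-s(t))\,du$. With $\beta=\frac12\int_{-a_h}^0(s(u)+h)\,du>0$, this gives
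\begin{equation}\label{eq:tangent}
\ell_\eta(y)-\ell_\eta(t)\ge-\frac{\eta-s(t)}2\,(y-t)+\beta\,\ind(t\le-a_h,\ y\ge0).
\end{equation}

We use the following standard bound \cite{SS05}, which also holds for the hinge loss:
\begin{equation}\label{eq:rad}
\E\sup_{\mx M\le\gamma}|r_n^\ell(M)-R^\ell(M)|\le16\gamma\sqrt{m/n}.
\end{equation}
Indeed, symmetrization and contraction cost a factor $4$. By Grothendieck's inequality, the ball lies in $2\gamma$ times the convex hull of the rank-one sign matrices. There are at most $4^m$ of these, so their Rademacher average is at most $2\sqrt{m/n}$.

The lower bounds rest on distributions whose Bayes classifier is $+1$ everywhere, but for which every good logistic fit of moderate norm is often negative.

\begin{definition}
Given $c_0>0$, a \emph{trap of level $g$ and size $q$} is a distribution on $[q]^2\times\{-1,1\}$ with $\eta\ge h$, together with a matrix $M_0$, such that
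\[
\mx M\le g\ \text{ and }\ R^\ell(M)\le R^\ell(M_0)+c_0\quad\Longrightarrow\quad\bP(M_X<0)\ge c_0 .
\]
\end{definition}

\begin{lemma}\label{le:traps}
Let $\alpha>a_h$. There are $c_0>0$, $C_0\ge2$ and $\vartheta\in(0,1)$, depending only on $(h,\alpha)$, such that the following traps exist for all $g\ge C_0$ and all integers $N\ge C_0$.
\begin{itemize}
\item[(a)] A trap of level $g$ with $q\le C_0g^2$, $\Vert M_0\Vert_\infty\le\alpha$ and $\mx{M_0}\le g^\vartheta$.
\item[(b)] A trap of level $g$ with $q\le g^{C_0}$ and $\mx{M_0}\le C_0\log g$.
\item[(c)] A trap of level $c_0N^{15}$ with $q=(2N)^{32}$ and $\rank(M_0)\le32$. In this trap, each row and each column has probability at most $C_0/q$, and $\Av|M|\le C_0N^2R^\ell(M)$ for all $M$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of (a)]
Fix $b\in(a_h,\alpha)$. Take $k\ge2$ so large that $\delta=2^{1-k}b$ satisfies $a_h<b-\delta<b+\delta<\alpha$. On $\{-1,1\}^k$, let $\chi(z)=z_1\cdots z_k$, let $e=(1,\dots,1)$, and put
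\[
f(z)=b+\delta\chi(z)-2b\,\ind(z=e).
\]
The Fourier coefficient of $f$ at $\chi$ is $\delta-2^{1-k}b=0$, so $f$ has degree at most $k-1$. Also $|f|<\alpha$ and $f(e)<-a_h$. Set $\eta=1$ where $\chi=1$, and $\eta=h$ where $\chi=-1$. In the second case $s(f)=s(b-\delta)>h$. Hence the weights $\nu=2\chi/(\eta-s(f))$ lie in $[1,C]$.

Let $Q$ be a power of two and $H$ the Sylvester--Hadamard matrix of order $Q^2$. Then $\op H=Q$, $\mx H\le Q$, and at least half of the entries of $H$ equal $1$. Index rows and columns by $[Q^2]^k$, so that $q=Q^{2k}$. To the entry $(i,j)$ attach $z=(H_{i_1j_1},\dots,H_{i_kj_k})$. Give this entry a probability proportional to $\nu(z)$ and a label of mean $\eta(z)$, and put $(M_0)_{ij}=f(z)$.

By \eqref{eq:facts}, $\mx{M_0}\le CQ^{k-1}$. The matrix $\chi(z)$ is $H^{\otimes k}$, whose operator norm is $Q^k$. Multiply \eqref{eq:tangent} by $\nu$, average over the entries and use \eqref{eq:dual}. For $\mx M\le g$ this yields
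\[
\Av(\nu)\,[R^\ell(M)-R^\ell(M_0)]\ge\beta\Av\ind(z=e,\ M\ge0)-Q^{-k}(g+CQ^{k-1}).
\]
Take the least $Q$ with $Q^k\ge2^{k+3}g/\beta$. If $g$ is large, $c_0$ is small and $R^\ell(M)\le R^\ell(M_0)+c_0$, we obtain $\Av\ind(z=e,\,M\ge0)\le2^{-k-1}$. Since $\Av\ind(z=e)\ge2^{-k}$, it follows that $\bP(M_X<0)\ge2^{-k-1}/C$. Finally $q\le Cg^2$, and we may take $\vartheta=1-1/(2k)$.
\end{proof}

\begin{proof}[Proof of (b) and (c)]
\emph{Step 1: a residual with no low frequencies.} Let $I=[-a_h-1,-a_h]$. Take a smooth $\varphi\ge0$ that equals $1$ on $I$ and is supported in $[-a_h-2,0]$. Put
\[
\Psi_0(t)=\sum_{j=0}^3(-1)^j\binom3j\varphi\bigl(t-j(2a_h+3)\bigr).
\]
Then $\Psi_0=1$ on $I$, and $\Psi_0(t)<0$ only if $t\ge a_h+1$. The Fourier transform $\widehat\Psi_0$ is a Schwartz function that vanishes to order three at $0$.

Let $\zeta$ be smooth, even, compactly supported and equal to $1$ near $0$. Define a real function $\Psi$ by $\widehat\Psi(u)=\widehat\Psi_0(u)[\zeta(\tau u)-\zeta(u/\tau)]$. Then
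\[
\widehat\Psi_0(u)-\widehat\Psi(u)=\widehat\Psi_0(u)[1-\zeta(\tau u)]+\widehat\Psi_0(u)\zeta(u/\tau).
\]
As $\tau\to0$, both terms and their third derivatives tend to $0$ in $L^1$. For the first term this follows from rapid decay. The second term and its third derivative are bounded uniformly in $\tau$, and are supported on an interval of length $O(\tau)$. So for any $\epsilon>0$ we can choose $\tau$ such that
\[
|\Psi(t)-\Psi_0(t)|\le\epsilon(1+|t|)^{-3}\quad\text{for all }t.
\]
The support of $\widehat\Psi$ is a compact subset of $\mathbb R\setminus\{0\}$.

\emph{Step 2: the distribution.} Let $\eta_0=1$ where $\Psi_0\ge0$, and $\eta_0=h$ elsewhere. Define
\[
\nu_0(t)=\frac{2\Psi_0(t)}{\eta_0(t)-s(t)},\qquad\nu_1(t)=\frac{2\epsilon}{1-h}(1+|t|)^{-3},\qquad\nu=\nu_0+\nu_1 .
\]
The function $\nu_0$ is nonnegative, bounded, compactly supported, and at least $1$ on $I$. Given a $q\times q$ matrix $M_0$, an entry where $M_0$ equals $t$ receives a probability proportional to $\nu(t)$ and a label of mean $\eta=(\nu_0\eta_0+\nu_1h)/\nu\ge h$. Thus $\nu\ell_\eta=\nu_0\ell_{\eta_0}+\nu_1\ell_h$.

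Apply \eqref{eq:tangent} to the first summand. For the second, use $\frac{1-h}2|y|\le\ell_h(y)\le1+|y|$, which implies $\nu_1(t)\ell_h(y)\ge|\Psi(t)-\Psi_0(t)||y|$. We get
\begin{equation}\label{eq:pointwise}
\nu(t)[\ell_\eta(y)-\ell_\eta(t)]\ge-\Psi(t)(y-t)+\beta\,\ind(t\in I,\ y\ge0)-\frac{3\epsilon}{1-h}(1+|t|)^{-2}.
\end{equation}

Both of our choices of $M_0$ will have the following property, for some $p>0$ and an absolute constant $c_1>0$.
\begin{itemize}
\item[($\ast$)] In each row and each column, the proportion of entries in any interval of length one is at most $p$. The overall proportion of entries in $I$ is at least $c_1p$.
\end{itemize}
Fix $\epsilon=(1-h)\beta c_1/48$, and with it $\Psi$. By ($\ast$), $\Av(1+|M_0|)^{-2}\le4p$, and $W=\Av\nu(M_0)$ lies in $[c_1p,Cp]$. Likewise, each row and column has probability at most $C/q$. Averaging \eqref{eq:pointwise} gives
\[
W[R^\ell(M)-R^\ell(M_0)]\ge\beta\Av\ind(M_0\in I,\ M\ge0)-\frac{\beta c_1p}4-\frac{\op{\Psi(M_0)}}q\mx{M-M_0}.
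\]
Suppose that
\begin{equation}\label{eq:level}
(g+\mx{M_0})\,q^{-1}\op{\Psi(M_0)}\le\beta c_1p/4 .
\end{equation}
If $\mx M\le g$ and $R^\ell(M)\le R^\ell(M_0)+c_0$ with $c_0$ small, then $\Av\ind(M_0\in I,\,M\ge0)\le\frac34c_1p$. Hence $\bP(M_X<0)\ge c_1p/(4W)\ge c$, and we have a trap of level $g$.

It remains to check ($\ast$) and \eqref{eq:level}. Fix $\kappa\in(0,1/2]$ such that $\kappa|u|\le1$ on the support of $\widehat\Psi$. By Fourier inversion,
\begin{equation}\label{eq:inversion}
\op{\Psi(M_0)}\le C\sup\bigl\{\op{e^{{\rm i}uM_0}}:\ u\in\operatorname{supp}\widehat\Psi\bigr\},
\end{equation}
where the exponential is entrywise.

\emph{Step 3: case (b).} Let $(M_0)_{xy}=\kappa\langle x,y\rangle$ for $x,y\in\{-1,1\}^d$. Then $q=2^d$ and $\mx{M_0}\le d$. The values of $M_0$ are spaced by $2\kappa$, so a closed unit interval contains at most $1/\kappa$ of them. Each has frequency at most $d^{-1/2}$ in every row and column. For large $d$, the interval $I$ contains at least $1/(4\kappa)$ values, each of frequency at least $d^{-1/2}/2$. So ($\ast$) holds with $p=1/(\kappa\sqrt d)$ and any $c_1\le1/8$.

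The matrix $e^{{\rm i}uM_0}$ is the $d$-th Kronecker power of a $2\times2$ matrix with singular values $2|\cos\kappa u|$ and $2|\sin\kappa u|$. By \eqref{eq:inversion}, $q^{-1}\op{\Psi(M_0)}\le Ce^{-cd}$. Thus \eqref{eq:level} holds for $d=\lceil C\log g\rceil$ with $C$ large.

\emph{Step 4: case (c).} Let $\mathcal X=\{x\in\mathbb Z:N<|x|\le2N\}$, and let $(M_0)_{xy}=\kappa\langle x,y\rangle/(2N)$ for $x,y\in\mathcal X^{32}$. Then $\rank(M_0)\le32$ and $\Vert M_0\Vert_\infty\le\mx{M_0}\le32N$.

Fix all coordinates except $y_{32}$. A unit change in $y_{32}$ moves $M_0$ by an amount in $(\kappa/2,\kappa]$. At most $3/\kappa$ values of $y_{32}$ therefore put $M_0$ in a given unit interval. By symmetry in $x$ and $y$, the first half of ($\ast$) holds with $p=3/(2\kappa N)$.

At least $1/(2\kappa)$ integers $y_{32}$ put $M_0$ in $I$. They lie within distance $C$ of $\Sigma=-\sum_{a<32}x_ay_a/x_{32}$. For large $N$, they belong to $\mathcal X$ whenever $1.2N<\Sigma<1.8N$. For uniformly drawn coordinates, the probability of this event tends to a positive absolute constant, since the coordinates divided by $N$ converge to independent uniform variables on $[-2,-1]\cup[1,2]$. This proves the second half of ($\ast$).

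The large sieve inequality \cite{Montgomery} states that, if the reals $t_x$ are $\sigma$-separated modulo $2\pi$, then
\[
\sum_x\Bigl|\sum_{|y|\le2N}a_ye^{{\rm i}t_xy}\Bigr|^2\le(4N+1+2\pi/\sigma)\sum_y|a_y|^2 .
\]
For $u\in\operatorname{supp}\widehat\Psi$, the points $t_x=\kappa ux/(2N)$, $x\in\mathcal X$, lie in $[-1,1]$ and are $(c/N)$-separated. So $(e^{{\rm i}t_xy})_{x,y\in\mathcal X}$ has operator norm at most $C\sqrt N$. Its $32$nd Kronecker power is $e^{{\rm i}uM_0}$. Hence $q^{-1}\op{\Psi(M_0)}\le CN^{-16}$, and \eqref{eq:level} holds with $g=c_0N^{15}$.

Finally, $WR^\ell(M)\ge\Av[\nu_1(M_0)\circ\ell_h(M)]\ge\epsilon(1+32N)^{-3}\Av|M|$ and $W\le C/N$. This is the last claim of (c).
\end{proof}

\subsection{Proofs of the results in Section~\ref{sec:posterior}}

\begin{proof}[Proof of Theorem~\ref{th:rank}]
We take $\bP$ to be the uniform mixture of $32$ distributions placed on disjoint diagonal blocks. Blocks of rank at most $K$ can always be completed to a matrix of rank at most $K$, by stacking their factors. So if $M$ is within $c$ of the rank-$K$ optimum, each of its blocks is within $32c$ of its own optimum. It suffices to find, for each $K$, one block on which near-optimality forces a constant excess risk.

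\emph{A block for each $K\le31$.} The $K\times K$ matrix with $2a_h$ on the diagonal and $a_h$ elsewhere is invertible. Duplicate its last row and then its last column, to get a matrix $M^*$ of order $K+1$ and rank $K$. Give the corner $(K+1,K+1)$ probability $\epsilon$ and label $-1$. Sample the other entries uniformly, with $\eta=s(M^*)\ge h$.

Let $\rank(M)\le K$ and $R^\ell(M)\le R^\ell(M^*)+\epsilon$. Off the corner, $M^*$ is the unique entrywise minimizer of the loss, so $M\to M^*$ there as $\epsilon\to0$. When the leading $K\times K$ submatrix is invertible, the equation $\det M=0$ expresses the corner as a continuous function of the other entries. The corner of $M$ thus tends to $2a_h>0$. For a small fixed $\epsilon$ it is misclassified, and the excess risk on the block is at least $\epsilon$.

\emph{One block for all $32\le K\le m^{1/4}$.} Use Lemma~\ref{le:traps}(c) with $\alpha=\infty$ and the largest $N$ such that $(2N)^{32}\le m/2$. Then $K\le CN^8$. Both $M_0$ and $0$ have rank at most $K$. For small $c$, a near-optimal $M$ therefore satisfies $R^\ell(M)\le R^\ell(M_0)+c_0/2$ and $R^\ell(M)\le1$. In particular $\Av|M|\le C_0N^2$.

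Equip the row space of $M$ with the norm $|v|_1=q^{-1}\sum_j|v(j)|$. By Auerbach's lemma it has a basis $(v_a)$ of unit vectors whose coordinate functionals have norm one. Consequently
\[
|M_{ij}|\le|M_{i,\cdot}|_1\sum_a|v_a(j)| .
\]
The first factor has mean at most $C_0N^2$ over $i$, and the second has mean at most $K$ over $j$. Set to zero the rows and the columns where these factors exceed $C_0N^2/\tau$ and $K/\tau$ respectively, and call the result $M'$.

By Markov's inequality, the modified entries have total probability at most $2C_0\tau$. Taking $\tau=c_0/(4C_0)$ gives $R^\ell(M')\le R^\ell(M_0)+c_0$. Since $\rank(M')\le K$, inequality \eqref{eq:facts} gives, for large $m$,
\[
\mx{M'}\le CK^{3/2}N^2\le CN^{14}\le c_0N^{15}.
\]
Hence $\bP(M_X<0)\ge\bP(M'_X<0)\ge c_0$ on this block, where the excess risk is then at least $hc_0$.

Let $v$ be the indicator vector of the $31$ corner indices. Entries between different blocks are never sampled, so $M^B=1-2vv^\top$ shows that $\bP\in\mathcal P(2,h)$.
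\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:posterior}]
This is the classical argument for misspecified posteriors \cite{Berk}. The sample space is finite and the losses are nonnegative. So almost surely $r_n^\ell(M)=(1+o(1))R^\ell(M)$, uniformly in $M$.

Let $R_K=\inf_{\rank(M)\le K}R^\ell(M)$ and $\epsilon>0$. Choose $M^*=U^*V^{*\top}$ with $R^\ell(M^*)<R_K+\epsilon$. Let $\rho^*$ be uniform on a small box around $(U^*,V^*)$ and unit variances, so that $\mathcal K(\rho^*,\pi)<\infty$. As $\widehat\rho_\lambda$ minimizes $\int r_n^\ell\,d\rho+\mathcal K(\rho,\pi)/\lambda$, a small enough box gives
\[
\limsup_n\int r_n^\ell\,d\widehat\rho_{\lambda_n}\le R_K+2\epsilon .
\]
The same bound holds for $\widetilde\rho$. Indeed \eqref{eq:VB} is always at least $n\int r_n^\ell\,d\rho$. At $\rho=\rho^*$ and $\xi_l=M^*_{X_l}$, it is at most $n(r_n^\ell(M^*)+\epsilon)+\mathcal K(\rho^*,\pi)$.

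In both cases the nonnegative function $R^\ell-R_K$ therefore has an integral that tends to $0$. By Markov's inequality and Theorem~\ref{th:rank}, the mass of $\{\Ex\ge c\}$ tends to $1$. The matrix $\E_{\widetilde\rho}[U]\E_{\widetilde\rho}[V]^\top=\E_{\widetilde\rho}[M]$ has rank at most $K$, and its logistic risk tends to $R_K$ by Jensen's inequality. So Theorem~\ref{th:rank} applies to it too.

For the hinge loss, the minimum over all matrices is attained at $M^B$, whose rank is at most $2$. The same argument and Zhang's inequality \cite{Zhang},
\begin{equation}\label{eq:zhang}
\Ex(M)\le R^{\rm hinge}(M)-R^{\rm hinge}(M^B),
\end{equation}
give the last claim.
\end{proof}

\subsection{Proofs of the results in Subsection~\ref{sec:upper}}

If $f=M^B\circ M$, then $R^\ell(M)=\E\,\ell_{|\eta(X)|}(f_X)$ and $\Ex(M)\le\bP(f_X\le0)$. Moreover $\mx{M^B}\le\sqrt r$.

\begin{proof}[Proof of Proposition~\ref{prop:easy}]
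The first claim follows from \eqref{eq:rad} and \eqref{eq:zhang}. Now let $\alpha\le a_h$. For $\eta\ge h$, the function $\ell_\eta$ decreases on $[-\alpha,\alpha]$. Every $M$ with $\Vert M\Vert_\infty\le\alpha$ thus satisfies
\[
R^\ell(M)-R^\ell(\alpha M^B)\ge[\ell_h(0)-\ell_h(\alpha)]\,\Ex(M).
\]
As $\alpha M^B\in\mathcal C_{\alpha\sqrt r}$, we conclude by \eqref{eq:rad}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Let $\Delta$ be the supremum in \eqref{eq:rad} for $\gamma=D^{1/4}$, so that $\E\Delta\le16D^{-1/4}$. We will choose increasing powers of two $g_0,g_1,\dots$, of which the first $T\ge c\,\omega(D)$ belong to $\mathcal G$. Put
\[
\Lambda_t=\min_{\mathcal C_{g_t}}R^\ell,\qquad f_t=M^B\circ\widehat M_{g_t},\qquad\Ex_t=\Ex(\widehat M_{g_t}).
\]
The sequence $\Lambda_t$ is nonincreasing and lies in $[0,\log2]$. For $t<T$ we have $R^\ell(\widehat M_{g_t})\le\Lambda_t+2\Delta$. We shall prove
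\begin{equation}\label{eq:sum}
\sum_{t<T}\Ex_t\le C(1+T\Delta).
\end{equation}
Dividing by $T$ gives the first claim. By Hoeffding's inequality, selection on a second sample adds at most $C\sqrt{\log(2|\mathcal G|)/n}$, which is $O(1/\omega(D))$.

\emph{The case $\alpha=\infty$.} Let $g_0$ be a large constant power of two, and $g_{t+1}=2^{2^{g_t}}$. The map $\Phi(x)=\max(x,a_h)$ satisfies
\begin{equation}\label{eq:repair}
\ell_\eta(\Phi(x))\le\ell_\eta(x)-c\,\ind(x\le0)\qquad\text{for all }\eta\ge h .
\end{equation}
Write $g=g_t$ and $d=g^4$. The Bernstein polynomial
\[
P(x)=2^{-d}\sum_{j=0}^d\binom dj\Phi\bigl(g(2j/d-1)\bigr)(1+x/g)^j(1-x/g)^{d-j}
\]
is within $g/\sqrt d=1/g$ of the $1$-Lipschitz function $\Phi$ on $[-g,g]$. This interval contains the entries of $f_t$. By \eqref{eq:facts},
\[
\mx{M^B\circ P(f_t)}\le\sqrt r\,g\,(1+\sqrt r)^d\le g_{t+1}.
\]
Therefore $\Lambda_{t+1}\le\Lambda_t+2\Delta-c\,\Ex_t+1/g_t$. Summing over $t$ proves \eqref{eq:sum}.

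\emph{The case $\alpha<\infty$.} Let $g_t=2^{2^t}$. Take a smooth $\phi:[-\alpha,\alpha]\to[0,\phi_0]$ that equals $\phi_0$ on $[-\alpha,0]$ and vanishes on $[a_h/2,\alpha]$. If $4\alpha\phi_0^2\le a_h$, the map
\[
\Phi(x)=x+(\alpha-x)\phi(x)^2
\]
moves points only upwards and only within $[-\alpha,a_h]$. It moves each $x\le0$ by at least $\alpha\phi_0^2$, to a point not above $a_h/2$. So it satisfies \eqref{eq:repair}.

Expand $\phi=\sum_{j\ge0}p_j$ in Chebyshev polynomials on $[-\alpha,\alpha]$, with $\deg p_j\le j$. Since $\phi$ is smooth, the numbers
\[
\delta_j=\Vert p_j\Vert_\infty+2\alpha\Vert p_j'\Vert_\infty+\Vert p_j''\Vert_\infty
\]
decay faster than any power of $j$. Scaling $\phi$ down, we may assume $\sum_j\delta_j\le1$. The moduli of the monomial coefficients of $p_j$ and $p_j'$ sum to at most $C^{j+1}$.

The matrix $p_j(f_t)$ may have too large a norm, so we linearize it around an estimator with a smaller radius. Let $k_j=\lceil\log_2(j+1)\rceil$. For $t<T$ define
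\[
P_t=\sum_{j<2^t}\Bigl[p_j(f_{t-k_j})+p_j'(f_{t-k_j})\circ(f_t-f_{t-k_j})\Bigr].
\]
Then $\Vert P_t\Vert_\infty\le1$, and Taylor's formula gives, entrywise,
\begin{equation}\label{eq:taylor}
|P_t-\phi(f_t)|\le\sum_{j<2^t}\delta_j(f_t-f_{t-k_j})^2+\sum_{j\ge2^t}\delta_j .
\end{equation}
For $j<2^t$ we have $(g_{t-k_j})^j\le g_t$ and $C^{j+1}\le g_t^{\log_2C}$. By \eqref{eq:facts}, $\mx{P_t}$ is at most a constant power of $g_t$. Hence, for a constant integer $t_0$,
\[
G_t=M^B\circ\bigl[f_t+(\alpha-f_t)\circ P_t\circ P_t\bigr]\in\mathcal C_{g_{t+t_0}} .
\]
Here the bound on the entries holds because the bracket lies between $f_t$ and $\alpha$. The bracket differs from $\Phi(f_t)$ by at most $4\alpha|P_t-\phi(f_t)|$.

The loss is strongly convex on $[-\alpha,\alpha]$. For $u\le t<T$, the midpoint of $\widehat M_{g_u}$ and $\widehat M_{g_t}$ lies in $\mathcal C_{g_t}$, so its risk is at least $\Lambda_t$. It follows that
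\[
\sum_x\bP(X=x)(f_t-f_u)_x^2\le C(\Lambda_u-\Lambda_t+\Delta).
\]
Combine this with $\Lambda_{t+t_0}\le R^\ell(G_t)$, \eqref{eq:repair} and \eqref{eq:taylor}:
\[
c\,\Ex_t\le\Lambda_t-\Lambda_{t+t_0}+C\Delta+C\sum_{j<2^t}\delta_j(\Lambda_{t-k_j}-\Lambda_t)+C\sum_{j\ge2^t}\delta_j .
\]
Now sum over $t<T$. The first differences contribute at most $t_0\log2$. Each of the last two terms contributes at most $C\sum_jk_j\delta_j<\infty$. This proves \eqref{eq:sum}.
\end{proof}

\subsection{Proofs of the results in Subsection~\ref{sec:lower}}

Traps will handle the intermediate radii. The next lemma handles the small ones.

\begin{lemma}\label{le:small}
Let $\alpha>a_h$ and $g_*>0$. There is a distribution $\bP_*$, on a matrix of fixed size, with the following properties. One entry $x_*$ has positive probability and label $-1$, and $\eta\ge h$ elsewhere. If the empirical distribution is close enough to $\bP_*$, then every $\widehat M_\gamma$ with $0<\gamma\le g_*$ is positive at $x_*$.
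\end{lemma}

\begin{proof}
Take $b,\delta$ with $a_h<b-\delta<b+\delta<\alpha$, and a power of two $Q>g_*/\delta$. With $H$ as in Lemma~\ref{le:traps}, let
\[
Z=\begin{pmatrix}H&-H\\-H&H\end{pmatrix},\qquad q=2Q^2 .
\]
The rows and columns of $Z$ sum to zero. Moreover $Z_{11}=1$, $\mx Z\le Q$ and $\op Z=q/Q$. Hence $\op{\pm1\pm QZ}=q$. The \emph{base distribution} samples $[q]^2$ uniformly, with $\eta=s(b+\delta Z)=\eta_0+\eta_1Z$, where $\eta_0>\eta_1>0$.

To include the limit $\gamma\to0$, write $M=\gamma S$ and minimize
\[
F(\gamma,S)=\frac{R^\ell(\gamma S)-\log2}{\gamma}\quad\text{over}\quad\mathcal S_\gamma=\{S:\mx S\le1,\ \gamma\Vert S\Vert_\infty\le\alpha\},
\]
with $F(0,S)=-\frac12\E[YS_X]$. The function $F$ is jointly continuous in $\gamma\in[0,g_*]$, in $S$ and in the distribution.

\emph{Minimizers for the base distribution.} We claim that they have the form $S=x+yZ$, with $x,y\ge0$ and $x+Qy=1$. Put $x=\Av S$ and $y=\Av(Z\circ S)$. By \eqref{eq:dual}, $|x|+Q|y|\le1$. If $\gamma=0$, maximizing $\eta_0x+\eta_1y$ forces $x=1$, so $S=1$.

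Let $\gamma>0$. The matrix $x+yZ$ is the conditional mean of $S$ given $Z$, and it belongs to $\mathcal S_\gamma$. Strict convexity gives $S=x+yZ$. Changing the sign of $x$ or $y$ preserves feasibility and affects only the linear term $-\frac12(\eta_0x+\eta_1y)$ of $F$, so $x,y\ge0$. The unconstrained minimizer of the risk is $b+\delta Z$, which differs from $\gamma S$ because $\gamma y\le g_*/Q<\delta$. If $x+Qy<1$, a small step towards it would be feasible and would lower the risk. The claim follows.

Put $A=1+QZ$. Write a minimizer as $S=UV^\top$, where the rows $u_i$ and $v_j$ have norm at most one. With the Frobenius inner product and norm,
\[
q^2=q^2\Av(A\circ S)=\langle U,AV\rangle\le\Vert U\Vert_F\Vert AV\Vert_F\le q^2 .
\]
Equality holds throughout, so $U=AV/q$.

\emph{A forced entry.} Add a row $0$ and a column $0$, and let $x_*=(0,0)$. Let $\bP_0$ be the uniform mixture of three copies of the base distribution: the original, one with row $0$ in place of row $1$, and one with column $0$ in place of column $1$. Duplicating the first row and column of a base minimizer is optimal for all three copies. So any minimizer $S$ for $\bP_0$ is optimal for each of them. Factor $S$ as above. The first two copies give $u_0=u_1$. Hence $S_{00}=S_{10}$, which is positive by the claim applied to the third copy.

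\emph{Perturbation.} For all distributions in some neighbourhood of $\bP_0$ and all $\gamma\in[0,g_*]$, every minimizer has $S_{00}>0$. Otherwise, compactness gives distributions $\bP_t\to\bP_0$, radii $\gamma_t\to\gamma$ and minimizers $S^t\to S\in\mathcal S_\gamma$ with $S_{00}\le0$. For $S'\in\mathcal S_\gamma$ and $\epsilon\in(0,1)$, the matrix $(1-\epsilon)S'$ eventually lies in $\mathcal S_{\gamma_t}$. By continuity, $S$ is then a minimizer for $\bP_0$, a contradiction. We obtain $\bP_*$ by mixing $\bP_0$ with a small enough mass at $(x_*,-1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
We again use disjoint diagonal blocks. A block-diagonal matrix is in $\mathcal C_\gamma$ as soon as its blocks are. So each diagonal block of $\widehat M_\gamma$ minimizes, under the same constraints, the loss on the observations that fall in it.

\emph{A chain of traps.} Fix a constant $g_*\ge C_0$ such that, for $g\ge g_*$,
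\[
\max(g^\vartheta,C_0\log g)\le g/2\qquad\text{and}\qquad C_0\log(C_0\log g)\le\log_2g .
\]
Start from a radius $g_1\in(g_*,D]$, to be chosen below. While $g_t>g_*$, take a trap of level $g_t$, and call its size $q_t$. If $\alpha=\infty$ and $g_t^{C_0}\le g_1$, use type (b) and set $g_{t+1}=C_0\log g_t$. Otherwise use type (a) and set $g_{t+1}=g_t^\vartheta$. In either case the matrix $M_0$ of the trap lies in $\mathcal C_{g_{t+1}}$.

When $\alpha=\infty$, only a bounded number of traps are of type (a). In both cases, the number of traps is therefore at most $T=\lceil C\omega(D)\rceil$, whatever $g_1$ is. The levels decrease at least geometrically, so
\begin{equation}\label{eq:sizes}
\sum_t\sqrt{q_t}\le Cg_1 .
\end{equation}

\emph{The distribution.} We will fix a large constant $L$, then a small constant $\epsilon\le1/6$, and then $D_0$. Put
\[
w=\epsilon/T,\qquad d=\lceil wD\rceil,\qquad g_1=L\sqrt d,\qquad m'=\lfloor m/2\rfloor .
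\]
For $D\ge D_0$ we have $g_*<g_1\le D$ and $d\le2wD\le2\epsilon m$. The blocks are:
\begin{itemize}
\item the traps, each with probability $1/(3T)$;
\item an $m'\times m'$ block with probability $w$ and $\eta=h$, sampled uniformly on the $dm'$ entries $(i,j)$ such that $j-i\in[d]$ modulo $m'$;
\item the block of Lemma~\ref{le:small}, with the remaining probability, which is at least $1/3$.
\end{itemize}
By \eqref{eq:sizes}, the traps occupy at most $CL^2\epsilon m\le m/4$ rows, so all the blocks fit. The matrix equal to $1$ except at $x_*$ is a Bayes classifier of rank two. Thus $\bP\in\mathcal P(2,h)$.

\emph{Radii $\gamma\le g_*$.} For $D_0$ large, Lemma~\ref{le:small} applies with probability at least $0.95$. It gives $\Ex(\widehat M_\gamma)\ge c$.

\emph{Radii $\gamma\ge g_1$.} Here the estimator fits the noise in the $m'\times m'$ block. Each of its $dm'$ sampled entries has an expected number of observations in $[1,3]$. Let $\Omega_1$ be the set of these entries that are observed exactly once, with label $-1$. Then $\E|\Omega_1|\ge2c_2dm'$, where $c_2>0$ depends only on $h$. Resampling one observation changes $|\Omega_1|$ by at most $2$, and does so with probability at most $2w$. By the Efron--Stein inequality, the variance of $|\Omega_1|$ is at most $4wn\le12dm'$. So for $D_0$ large, with probability at least $0.95$, we have $|\Omega_1|\ge c_2dm'$ and the block has at most $4dm'$ observations.

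At each observed entry of the block, minimize the total loss over $[-\alpha,\alpha]$, allowing infinite values if $\alpha=\infty$. Clip the result to $[-L,L]$, and put zeros at the other entries. Each row has at most $d$ nonzero entries, so this matrix has max-norm at most $L\sqrt d=g_1$. Clipping costs at most $e^{-L}$ per observation. On this block, the total loss of $\widehat M_\gamma$ is thus within $4dm'e^{-L}$ of the sum of the entrywise infima.

Each entry of $\Omega_1$ where $\widehat M_\gamma\ge0$ contributes at least $\beta'=\log2-\log(1+e^{-\alpha})>0$ to this gap. Fix $L$ such that $8e^{-L}\le c_2\beta'$. Then at least $c_2dm'/2$ entries of $\Omega_1$ are negative, and $\Ex(\widehat M_\gamma)\ge hc_2w/2$.

\emph{Radii $g_*<\gamma<g_1$.} For $D_0$ large, with probability at least $0.95$, every trap receives at least $n/(6T)$ observations. Let $\Delta_t$ be the supremum in \eqref{eq:rad} for the $t$-th trap, its own observations and the radius $g_1$. Conditionally on such counts, \eqref{eq:rad} and \eqref{eq:sizes} give
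\[
\E\sum_t\Delta_t\le Cg_1^2\sqrt{T/n}\le CL^2\epsilon\,\frac{D}{\sqrt{Tn}}\le CL^2\epsilon ,
\]
because $D^2\le n$. For small $\epsilon$, all $\Delta_t$ are at most $c_0/2$ with conditional probability at least $0.95$. Now $\gamma\in[g_{t+1},g_t]$ for some $t$. In the $t$-th trap $M_0$ is feasible, so the corresponding block of $\widehat M_\gamma$ has risk at most $R^\ell(M_0)+c_0$. Its max-norm is at most $g_t$. By the definition of a trap, $\Ex(\widehat M_\gamma)\ge hc_0/(3T)$.

None of these events depends on $\gamma$, and they hold together with probability at least $3/4$. This proves the first claim.

For the second claim, repeat the construction with $T=1$. Replace the chain by a single trap of type (a) and level $\gamma$ if $g_*<\gamma<g_1$, and by no trap otherwise. The three bounds above are then constants.
\end{proof}

\end{document}
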